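# Lifted descent with optimal complexity for learning with trace-norm regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of satisfying, to within $\varepsilon$, the optimality conditions of a smooth convex loss with trace-norm regularization. The lifted coordinate descent of Dudík, Harchaoui and Malick does this in $O(1/\varepsilon^2)$ iterations. Let $L$ be the smoothness constant, $D$ the trace norm of a solution, $k$ the smaller matrix dimension, and $K=LD/\varepsilon$. Under the same assumptions, we give a randomized algorithm that uses $O(K)$ rank-one steps and $O(\min\{K,\sqrt{K\log 2k}\})$ gradients in expectation. We prove that in high dimension both counts are optimal up to constants, even among randomized algorithms. The algorithm needs $\tilde O(\varepsilon^{-3/2})$ matrix-vector products, and this exponent is optimal too.

## 1 Introduction

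In multi-class and multi-task learning the predictor is a matrix, commonly fitted by minimizing a smooth empirical risk plus a multiple of the trace norm. An algorithm for this problem has three costs. Each *gradient* takes a pass over the data. Each *rank-one step* enlarges the model. The steps, in turn, are computed from *matrix-vector products*. We ask how many of each are needed to satisfy the optimality conditions to within $\varepsilon$.

Dudík, Harchaoui and Malick [9] treated every normalized rank-one matrix as a coordinate. Their main result (Theorem 3.5 there) is that the resulting coordinate descent, **R1D**, stops after $O(1/\varepsilon^2)$ iterations. Later approaches fall into two groups. Conditional gradient methods and their accelerated variants [8, 14, 19, 26, 28] keep rank-one steps, but they control the objective value. Converting their guarantees directly into optimality conditions again costs $O(1/\varepsilon^2)$ steps. Methods for making gradients small [7, 16] need about $1/\sqrt\varepsilon$ gradients, but they address unregularized problems, decompose a full matrix at every iteration, and do not control the rank.

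We obtain $O(1/\varepsilon)$ rank-one steps and $O(\sqrt{\log(2k)/\varepsilon})$ gradients with one algorithm. It works in the lifted space of [9], where it minimizes the objective over neighborhoods of geometrically decreasing radius. Small neighborhoods need few new coordinates, so the first neighborhood dominates the total cost. No strong convexity, low-rank solution or spectral gap is assumed.

Several ingredients come from earlier work. Our rank-one step is a rectangular variant of the sketch of Carmon, Duchi, Sidford and Tian [5]. Wang [26, Sec. 2.6.3] used batches of that sketch inside an accelerated method to reduce the objective value. Our bound on the sampling error is a form of Maurey's empirical method [23]. Shrinking neighborhoods play the role that growing regularization plays in [1, 18].

Sec. 2 fixes the setting. In Sec. 3 we describe the algorithm, state its guarantees and compare it with previous algorithms. Sec. 4 gives the lower bounds. Proofs are in the appendix.

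## 2 Learning with trace-norm regularization

### 2.1 Matrix norms and smoothness

We work in $\mathbb R^{d\times k}$ and, transposing if necessary, assume $k\le d$. The trace, spectral and Frobenius norms are written $\|\cdot\|_{\sigma,1}$, $\|\cdot\|_{\sigma,\infty}$ and $\|\cdot\|_F$.

A convex differentiable $f$ is *$\Lambda$-smooth* for a norm if $\langle\nabla f(x)-\nabla f(y),x-y\rangle\le\Lambda\|x-y\|^2$ for all $x,y$. Then $\nabla f$ is $\Lambda$-Lipschitz into the dual norm, and [21, Thm. 2.1.5]
$$\frac1{2\Lambda}\|\nabla f(x)-\nabla f(y)\|_*^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac\Lambda2\|x-y\|^2. \tag{1}$$

The learning problem is
$$\underset{W\in\mathbb R^{d\times k}}{\text{Minimize}}\quad\phi_\lambda(W):=\lambda\|W\|_{\sigma,1}+\phi(W). \tag{2}$$
As in [9], $\phi$ is (A) convex, (B) non-negative, and (C) $H$-smooth for some norm $\|\cdot\|$. Let $\{M_i:i\in\mathcal I\}$ be the matrices $uv^\top$ with unit vectors $u,v$, and put $L=H\max_i\|M_i\|^2$. By the singular-value decomposition (SVD) and the triangle inequality, $\phi$ is $L$-smooth for the trace norm.

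### 2.2 Approximate solutions

Throughout, $0<\varepsilon\le\lambda$. A matrix $W$ is an *$\varepsilon$-solution* if

- (i') $\|\nabla\phi(W)\|_{\sigma,\infty}\le\lambda+\varepsilon$, and
- (ii') $\big|\langle\nabla\phi(W),W\rangle+\lambda\|W\|_{\sigma,1}\big|\le\varepsilon\|W\|_{\sigma,1}$.

Let $\Theta^+$ be the set of finitely supported non-negative vectors indexed by $\mathcal I$. Put $W_\theta=\sum_i\theta_iM_i$ and $\psi_\lambda(\theta)=\lambda\sum_i\theta_i+\phi(W_\theta)$, so that $\partial_i\psi_\lambda(\theta)=\lambda+\langle\nabla\phi(W_\theta),M_i\rangle$. A vector $\theta\in\Theta^+$ is an *$\varepsilon$-solution* if

- (a') $\partial_i\psi_\lambda(\theta)\ge-\varepsilon$ for all $i\in\mathcal I$, and
- (b') $|\partial_i\psi_\lambda(\theta)|\le\varepsilon$ for all $i\in\operatorname{supp}\theta$.

We use two facts from [9, Sec. 3.1]. The SVD of a minimizer of (2) gives a minimizer of $\psi_\lambda$. If $\theta$ is an $\varepsilon$-solution, so is $W_\theta$.

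Let $D$ bound the trace norm of some minimizer of (2), and set
$$K=\max\{1,LD/\varepsilon\}.$$
In this notation the bound for **R1D** started at $\theta_0$ is $16L\psi_\lambda(\theta_0)/\varepsilon^2$. One can always take $D=\psi_\lambda(\theta_0)/\lambda$, so $LD/\varepsilon$ is smaller than that bound by a factor of at least $\lambda/\varepsilon$.

## 3 Trace-norm optimization via shrinking neighborhoods

### 3.1 From objective values to optimality conditions

For $\theta\in\Theta^+$ and $R>0$, define the neighborhood
$$N_R(\theta)=\{\theta'\in\Theta^+:\|(\theta'-\theta)_+\|_1\le R,\ \|(\theta'-\theta)_-\|_1\le R\}.$$
Let $\psi^*_R(\theta)$ be the infimum of $\psi_\lambda$ over $N_R(\theta)$. The *slope* at radius $R$ is
$$\operatorname{sl}_R(\theta)=\big(\psi_\lambda(\theta)-\psi_R^*(\theta)\big)/R\ \ge0 .$$
One local minimization carries a bound on the slope to half the radius. At a small enough radius, that bound yields an approximate solution.

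**Proposition 3.1.**

1. *If $\theta'\in N_R(\theta)$, then $\operatorname{sl}_R(\theta')\le\operatorname{sl}_{2R}(\theta)+(\psi_\lambda(\theta')-\psi_R^*(\theta))/R$.*
2. *Let $R=\varepsilon/(6L)$ and $\operatorname{sl}_R(\theta)\le\varepsilon/4$. Zeroing every coordinate with $\partial_i\psi_\lambda(\theta)>\varepsilon/3$ gives an $\varepsilon/2$-solution.*

### 3.2 Minimizing over a neighborhood

Fix $R$ and $\theta$, and let $S=\operatorname{supp}\theta$. We describe a move by $x=(Z,s,b)$, where $Z$ is the matrix added, $s$ is its weight, and $b$ is the mass removed. Define
$$\mathcal B=\{b\in\mathbb R^S:0\le b_i\le\theta_i/R,\ \textstyle\sum_ib_i\le1\},\qquad Q=\{(Z,s,b):\|Z\|_{\sigma,1}\le s\le1,\ b\in\mathcal B\},$$
$$f(x)=\phi\Big(W_\theta+RZ-R\sum_ib_iM_i\Big)+\lambda\Big(\|\theta\|_1+Rs-R\sum_ib_i\Big).$$
We use the norm $\|x\|=\max\{\|Z\|_{\sigma,1},|s|,\|b\|_1\}$. Its dual is $\|\omega\|_*=\|Y\|_{\sigma,\infty}+|c|+\|h\|_\infty$ for $\omega=(Y,c,h)$. The set $Q$ lies in the unit ball, and $f$ is convex and $\Lambda$-smooth with $\Lambda=4LR^2$.

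To each $\omega$ we attach a random point of $Q$. Let $\mathcal D(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. Draw $g\sim N(0,I_k)$ and put
$$\begin{pmatrix}u\\v\end{pmatrix}=e^{\mathcal D(Y)/2}\begin{pmatrix}0\\g\end{pmatrix},\qquad \nu=\|u\|_2^2+\|v\|_2^2,\qquad X(\omega)=\Big(\frac{2uv^\top}{e^{-c}+\nu},\ \frac{\nu}{e^{-c}+\nu},\ b(h)\Big). \tag{3}$$
Here $b(h)$ maximizes $\langle h,b\rangle-\sum_ib_i\log b_i$ over $\mathcal B$. It has the form $b_i=\min\{\theta_i/R,\,Ce^{h_i}\}$ and is found by sorting. The associated potential is
$$P(\omega)=\mathbb E\log\Big(1+e^c\sum_{i=1}^k g_i^2\cosh\sigma_i(Y)\Big)+\max_{b\in\mathcal B}\Big\{\langle h,b\rangle-\sum_ib_i\log b_i\Big\}.$$
Because $g$ lives on the shorter side of the matrix, the next bound does not involve $d$.

**Proposition 3.2.** *The function $P$ is convex and $9$-smooth for $\|\cdot\|_*$, and $\nabla P(\omega)=\mathbb EX(\omega)$. For all $\omega$ and all $x\in Q$,*
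$$P(0)+\langle\omega,x\rangle-P(\omega)\le\Gamma:=2+\log(k+1)+\log(|S|+1).$$

We allow (3) to be computed inexactly. Let $\lambda_0$ be an upper estimate of $\|\nabla\phi(0)\|_{\sigma,\infty}$ within a factor of two. Then $G=2R(\lambda+\lambda_0+L\|\theta\|_1+LR)$ bounds $\|\nabla f\|_*$ on $Q$. For a target accuracy $\eta$, a *sample at $\omega$* is any random point of $Q$ with $\operatorname{rank}Z\le1$ whose mean is within
$$\zeta=\eta R/(3G+48\Lambda)$$
of $\nabla P(\omega)$.

A *rank-one step* is the computation of one sample or of one approximate top singular-vector pair. The latter is the basic operation of **R1D**. Together with a sort for $b$, it approximately minimizes a linear function over $Q$.

> **Algorithm 1** **Local**$(\theta,R,\eta)$
>
> **Input:** center $\theta\in\Theta^+$, radius $R$, accuracy $\eta$
>
> **Notation:** $\kappa=\lceil LR/\eta\rceil$, $\gamma_t=2/(t+1)$, $x_0=0$, $\omega_0=0$. Each occurrence of $\operatorname{avg}(\omega)$ is the mean of $m$ fresh independent samples at $\omega$.
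>
> 1. If $\kappa<\Gamma$, let $T=64\kappa$. For $t=1,\dots,T$, find $z_t$ minimizing $\langle\nabla f(x_{t-1}),\cdot\rangle$ over $Q$ to within $\eta R/2$, and set $x_t=(1-\gamma_t)x_{t-1}+\gamma_tz_t$.
> 2. Otherwise let $T=\lceil30\sqrt{\kappa\Gamma}\rceil$ and $m=\lceil600\kappa/T\rceil$. For $t=1,\dots,T$:
>    - $y_t=(1-\gamma_t)x_{t-1}+\gamma_t\operatorname{avg}(\omega_{t-1})$
>    - $\omega_t=\omega_{t-1}-t\nabla f(y_t)/(36\Lambda)$
>    - $x_t=(1-\gamma_t)x_{t-1}+\gamma_t\operatorname{avg}(\omega_t)$
> 3. Write $x_T=(W_\mu,s,b)$, where $\mu\in\Theta^+$ lists the accumulated rank-one terms. If there are more than $k$ terms, replace $\mu$ by the SVD of $W_\mu$.
>
> **Output:** $\theta+R(\mu-b)$

The SVD in Step 3 occurs only after more than $k$ rank-one steps. Its $O(dk^2)$ cost therefore amounts to $O(dk)$ per step.

**Proposition 3.3.** **Local** *returns $\theta'\in N_R(\theta)$ with $\mathbb E\psi_\lambda(\theta')\le\psi_R^*(\theta)+\eta R$. It uses $O(\kappa)$ rank-one steps and $O(\min\{\kappa,\sqrt{\kappa\Gamma}\})$ gradients.*

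### 3.3 The algorithm

The full method is called **SND**, for *shrinking-neighborhood descent*. It does not need to know $D$. It doubles its initial radius until the stopping test of **R1D** is passed.

> **Algorithm 2** **SND**$(\phi,L,\lambda,\varepsilon)$
>
> **Input:** empirical risk $\phi$, smoothness $L$, regularization $\lambda$, threshold $\varepsilon$
>
> For rounds $J=0,1,2,\dots$:
>
> 1. Set $\theta=0$. For $j=0,\dots,J$, replace $\theta$ by **Local**$(\theta,R_j,\eta_j)$, where
> $$R_j=2^{J-j}\frac{\varepsilon}{6L},\qquad\eta_j=\frac{\varepsilon}{16(j+1)(j+2)}.$$
> 2. Zero every coordinate with $\partial_i\psi_\lambda(\theta)>\varepsilon/3$.
> 3. Find $i\in\mathcal I$ minimizing $\partial_i\psi_\lambda(\theta)$ to within $\varepsilon/2$. If $\partial_i\psi_\lambda(\theta)\ge-\varepsilon/2$ and (b') holds, stop.
>
> **Output:** $\theta$ and $W_\theta$

**Theorem 3.4.** *Under (A–C),* **SND** *stops almost surely, and its outputs $\theta$ and $W_\theta$ are $\varepsilon$-solutions. In expectation it uses*
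$$O(K)\ \text{ rank-one steps}\qquad\text{and}\qquad O\big(\min\{K,\sqrt{K\log2k}\}\big)\ \text{ gradients},$$
*with absolute constants. In particular, $\mathbb E\operatorname{rank}W_\theta\le\mathbb E|\operatorname{supp}\theta|=O(K)$.*

**Running time.** Both kinds of rank-one step can be carried out by Lanczos iterations, which we analyze in exact arithmetic. A *product* is the multiplication of a vector by a linear combination of gradients of $\phi$, or by its transpose. It costs $O(dk)$ when the combination is stored. **SND** needs no other access to $\phi$.

**Theorem 3.5.** *With Lanczos iterations and with probability at least $0.9$,* **SND** *returns an $\varepsilon$-solution after $\tilde O\big(K\sqrt{K+\lambda/\varepsilon}\big)$ products. Here $\tilde O$ hides factors polylogarithmic in $k$, $K$ and $\lambda/\varepsilon$.*

### 3.4 Previous algorithms

**Conditional gradient.** The methods of [14, 28] reach objective error $O(LD^2/t)$ after $t$ rank-one steps. Starting **R1D** from a point of error $\varepsilon D$ then gives $O(K)$ iterations, so this count alone is within reach of earlier tools. That route spends one gradient per iteration, in addition to the restricted problems solved inside **R1D**. Theorem 3.4 counts all gradients and needs roughly the square root of that number.

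**Accelerated projection-free methods.** Conditional gradient sliding [19] reaches objective error $\delta$ with $O(\delta^{-1/2})$ gradients and $O(\delta^{-1})$ steps under Euclidean smoothness. The randomized methods [8, 26] have the same exponents. Objective error $\delta$ controls the gradient only to within $\sqrt{2L\delta}$. A direct application thus takes $\delta\approx\varepsilon^2/L$, with bounds of order $1/\varepsilon$ gradients and $1/\varepsilon^2$ steps. Theorem 3.4 halves both exponents.

**Small gradients.** For $\lambda=0$, Diakonikolas and Guzmán [7] obtain $\tilde O(\sqrt K)$ gradients. The dual accelerated mirror descent of [16], with a Schatten-$p$ mirror map and $p$ close to $1$, gives $O(\sqrt{K\log2k})$. See [22, 27] for Hölder-smooth and parameter-free results in $\ell_p$ norms. These results do not cover the penalty or bound the rank. We attain the same gradient count for the regularized problem together with the optimal rank.

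**Stronger assumptions.** Faster rates are known under strong convexity, quadratic growth or complementarity [2, 10, 11]. None of these follows from (A–C).

## 4 Lower bounds

Call $\phi$ *admissible* if it is convex, non-negative and $L$-smooth for the trace norm, and (2) has a minimizer of trace norm at most $D$. An algorithm *fails* if, for some admissible $\phi$, its output is not an $\varepsilon$-solution with probability at least $1/2$. The algorithm may know $L$ and $D$, query anywhere, and compute without limit.

**Theorem 4.1.** *There are absolute constants $c,K_0>0$ such that the following hold whenever $K=LD/\varepsilon\ge K_0$ and $d\ge k\ge K^2$.*

1. *For some admissible $\phi$, every $\varepsilon$-solution has rank at least $\lfloor K/2\rfloor$.*
2. *Every randomized algorithm that evaluates $(\phi,\nabla\phi)$ at no more than $c\min\{K,\sqrt{K\log k}\}$ points fails.*
3. *If $\lambda\ge K_0\varepsilon$, every randomized algorithm that accesses $\phi$ only through at most $c\min\{k,K\sqrt{\lambda/\varepsilon}\}$ products fails.*

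Parts 1 and 2 match Theorem 3.4 up to constants. When $k\ge K\sqrt{\lambda/\varepsilon}$, part 3 matches Theorem 3.5 up to logarithms and the factor $\sqrt{1+LD/\lambda}$, which does not depend on $\varepsilon$.

Part 1 adapts the usual sparsity bound for conditional gradient [15]. Part 2 follows the pattern of [6, 12], in which a smoothed maximum reveals one hidden direction per query. Those bounds lose logarithmic factors. To capture $\sqrt{\log k}$, we change the smoothing and hide the directions in nested eigenspaces. Part 3 uses the Wishart conditioning argument of [4] and a determinant inequality. A related bound for principal components is proved in [25].

## 5 Conclusion

Under the assumptions of [9], one algorithm finds approximate solutions with the optimal number of rank-one steps and the optimal number of gradients. Its number of matrix-vector products has the optimal exponent in $\varepsilon$. We leave open whether the factor $\sqrt{1+LD/\lambda}$ in that count can be removed, and what the exact gradient complexity is when $k<K^2$.

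# Appendix

Symbols introduced inside a proof are local to it.

## A Proofs of the upper bounds

**Proof of Proposition 3.1.** *Part 1.* Since $N_R(\theta')\subseteq N_{2R}(\theta)$, we have $\psi_R^*(\theta')\ge\psi_{2R}^*(\theta)$. The midpoint of $\theta$ and any point of $N_{2R}(\theta)$ lies in $N_R(\theta)$. By convexity,
$$\psi_R^*(\theta)-\psi_{2R}^*(\theta)\le\tfrac12\big(\psi_\lambda(\theta)-\psi_{2R}^*(\theta)\big)=R\operatorname{sl}_{2R}(\theta).$$
Hence $R\operatorname{sl}_R(\theta')\le\psi_\lambda(\theta')-\psi_R^*(\theta)+R\operatorname{sl}_{2R}(\theta)$.

*Part 2.* Applying (1) at $\theta+Re_i$ gives $-R\varepsilon/4\le R\,\partial_i\psi_\lambda(\theta)+LR^2/2$. So $\partial_i\psi_\lambda(\theta)\ge-\varepsilon/3$ for every $i$.

Suppose the zeroed coordinates had total mass at least $R$. Removing mass $R$ from them would lower $\psi_\lambda$ by more than $R\varepsilon/3-LR^2/2=R\varepsilon/4$, contradicting the slope bound. Their mass is therefore below $R$, and zeroing them changes every partial derivative by at most $LR=\varepsilon/6$. Thus (a') and (b') hold with $\varepsilon/3+\varepsilon/6=\varepsilon/2$. ∎

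**Proof of Proposition 3.2.** Write $P=P_1(Y,c)+P_2(h)$. The function $\sum_i b_i\log b_i$ is $1$-strongly convex for $\ell_1$ on $\mathcal B$, with values in $[-\log(|S|+1),0]$. So $P_2$ is convex and $1$-smooth for $\ell_\infty$, with gradient $b(h)$. Moreover, $P_2(0)+\langle h,b\rangle-P_2(h)\le\log(|S|+1)$ for $b\in\mathcal B$.

*Gradient.* We have $P_1(Y,c)=p(\sigma(Y),c)$, where $p$ is smooth, jointly convex, and invariant under permutations and sign changes of $\sigma$. Such a function is monotone under weak majorization of $\sigma$, so $P_1$ is jointly convex by Ky Fan's inequalities. Let $Y=\sum_{i\le k}\sigma_iu_iv_i^\top$ and
$$a_i=c+\log\cosh\sigma_i,\qquad\pi_i=\mathbb E\frac{e^{a_i}g_i^2}{1+\sum_le^{a_l}g_l^2}.$$
Then $\partial_cP_1=\sum_i\pi_i\le1$. The formula $\nabla_YP_1=\sum_i(\partial p/\partial\sigma_i)u_iv_i^\top$ of [20] gives $\nabla_YP_1=\sum_i\pi_i\tanh(\sigma_i)u_iv_i^\top$.

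Expanding $g$ in the basis $(v_i)$, the quantities in (3) are
$$u=\sum_ig_i\sinh(\sigma_i/2)u_i,\qquad v=\sum_ig_i\cosh(\sigma_i/2)v_i,\qquad\nu=\sum_ig_i^2\cosh\sigma_i.$$
The terms containing $g_ig_j$ with $i\ne j$ have mean zero by sign symmetry. This proves $\mathbb EX(\omega)=\nabla P(\omega)$.

*Range.* Jensen's inequality gives $P_1(0,0)\le\log(k+1)$. Also $P_1\ge0$, and $P_1\ge c+\sigma_1-\log2+\mathbb E\log g_1^2\ge c+\sigma_1-2$. On $Q$ we have $\langle Y,Z\rangle+cs\le\max\{0,c+\sigma_1\}\le P_1+2$. The bound $\Gamma$ follows.

*Smoothness.* Mark the quantities belonging to $(Y',c')$ with primes, and let $\Delta=\|Y-Y'\|_{\sigma,\infty}+|c-c'|$. Changing every $a_l$ by at most $t$ changes $\log\pi_i$ by at most $2t$. Exchanging $\sigma_i$ and $\sigma_j$ turns $\pi_i$ into $\pi_j$. With Weyl's inequality this gives
$$|\log(\pi_i/\pi'_j)|\le2|\sigma_i-\sigma_j|+2\Delta\le2|\sigma_i-\sigma'_j|+4\Delta.$$
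Since $|x-y|\le\frac12(x+y)|\log(x/y)|$ for $x,y>0$,
$$|\pi_i-\pi'_j|\le(\pi_i+\pi'_j)(|\sigma_i-\sigma'_j|+2\Delta). \tag{4}$$

Let $(y_\alpha,w_\alpha)$ be the eigenpairs of $\mathcal D(Y)$. The eigenvalues are $\pm\sigma_i$ and $d-k$ extra zeros. Give $\pm\sigma_i$ the weight $\pi_\alpha=\pi_i$ and the extra zeros the weight $0$, so that $\sum_\alpha\pi_\alpha\le2$. The matrix $\mathcal D(\nabla_YP_1)$ has eigenpairs $(\pi_\alpha\tanh y_\alpha,w_\alpha)$.

Put $\rho_{\alpha\beta}=\langle w_\alpha,w'_\beta\rangle^2$ and $\delta_{\alpha\beta}=|y_\alpha-y'_\beta|$. Computing entries in the pair of bases $(w_\alpha)$, $(w'_\beta)$,
$$\begin{aligned}2\langle\nabla_YP_1-\nabla_YP_1',Y-Y'\rangle&=\sum_{\alpha,\beta}\rho_{\alpha\beta}(\pi_\alpha\tanh y_\alpha-\pi'_\beta\tanh y'_\beta)(y_\alpha-y'_\beta)\\&\le\sum_{\alpha,\beta}\rho_{\alpha\beta}(\pi_\alpha+\pi'_\beta)(2\delta_{\alpha\beta}+2\Delta)\delta_{\alpha\beta}.\end{aligned}$$
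The inequality uses (4) and the fact that $\tanh$ is $1$-Lipschitz and bounded by $1$. When an index is an extra zero, it uses $|\tanh y|\le|y|$ instead.

The matrix $\rho$ is doubly stochastic, and $\sum_\beta\rho_{\alpha\beta}\delta_{\alpha\beta}^2=\|\mathcal D(Y-Y')w_\alpha\|_2^2\le\Delta^2$. Hence $\sum_\beta\rho_{\alpha\beta}\delta_{\alpha\beta}\le\Delta$. The same bounds hold for sums over $\alpha$, so the last sum is at most $16\Delta^2$.

Finally, $\partial_cP_1$ is the mean of the logistic function of $\log\sum_le^{a_l}g_l^2$, so it changes by at most $\Delta/4$. Thus $P_1$ is $9$-smooth, and so is $P$. ∎

Averaging samples need not make their error small in trace norm. The next lemma shows that their effect on a smooth function is small nonetheless.

**Lemma A.1.** *Let $f$ be convex and $\Lambda$-smooth. Let $\hat x=x+\sum_i\xi_i$, where the $\xi_i$ are independent, bounded and centered. Then both*
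$$\mathbb Ef(\hat x)-f(x)\qquad\text{and}\qquad\mathbb E\big[f(x)-f(\hat x)-\langle\nabla f(\hat x),x-\hat x\rangle\big]$$
*are at most $\Lambda\sum_i\mathbb E\|\xi_i\|^2$.*

*Proof.* Both are non-negative, and their sum is $\sum_i\mathbb E\langle\nabla f(\hat x),\xi_i\rangle$. Since $\hat x-\xi_i$ is independent of $\xi_i$, the $i$-th term equals $\mathbb E\langle\nabla f(\hat x)-\nabla f(\hat x-\xi_i),\xi_i\rangle\le\Lambda\mathbb E\|\xi_i\|^2$. ∎

**Proof of Proposition 3.3.** Splitting a move within $N_R(\theta)$ into its positive and negative parts gives a point of $Q$ with the same objective value. So $f^*:=\min_Qf\le\psi_R^*(\theta)$. In Step 3 we have $\|\mu\|_1\le s$, so $\theta'\in N_R(\theta)$ and $\psi_\lambda(\theta')\le f(x_T)$. The counts follow from the choices of $T$ and $m$. It remains to prove $\mathbb Ef(x_T)-f^*\le\eta R$.

Put $A_t=t(t+1)/2$. Then $A_t\gamma_t=t$, $A_t(1-\gamma_t)=A_{t-1}$ and $A_t\gamma_t^2\le2$. Note also that $\Lambda\le4\kappa\eta R$.

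*Step 1.* Convexity, (1) and $\operatorname{diam}Q\le2$ give
$$A_t(f(x_t)-f^*)\le A_{t-1}(f(x_{t-1})-f^*)+t\eta R/2+4\Lambda.$$
Summing, $f(x_T)-f^*\le\eta R/2+8\Lambda/T\le\eta R$.

*Step 2.* Let $x^*$ minimize $f$ on $Q$. Let $z_t=\nabla P(\omega_t)$, and let $\tilde z_t$ be the mean of a sample at $\omega_t$. Put
$$\bar y_t=(1-\gamma_t)x_{t-1}+\gamma_t\tilde z_{t-1},\qquad\bar x_t=(1-\gamma_t)x_{t-1}+\gamma_t\tilde z_t.$$
Let $\ell_t$ be the linearization of $f$ at $y_t$, and $\beta_t=f-\ell_t\ge0$. By (1), $\beta_t(x+w)+\beta_t(x-w)\le2\beta_t(x)+\Lambda\|w\|^2$. Also $\|\tilde z_t-\tilde z_{t-1}\|^2\le\|z_t-z_{t-1}\|^2+8\zeta$, because the two norms are at most $2$ and differ by at most $2\zeta$. Hence
$$A_t\beta_t(\bar x_t)\le2A_t\beta_t(\bar y_t)+2\Lambda\|z_t-z_{t-1}\|^2+16\Lambda\zeta.$$
Since $\ell_t$ is affine and $\ell_t\le f$,
$$A_t\ell_t(\bar x_t)\le A_{t-1}f(x_{t-1})+tf^*+t\langle\nabla f(y_t),z_t-x^*\rangle+tG\zeta.$$

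Apply Lemma A.1 to each batch, conditionally on the past, with $\|\xi_i\|\le2\gamma_t/m$. It bounds both $\mathbb E\beta_t(\bar y_t)$ and $\mathbb E[f(x_t)-f(\bar x_t)]$ by $4\Lambda\gamma_t^2/m$. Summing over $t$,
$$A_T(\mathbb Ef(x_T)-f^*)\le\mathbb E\sum_{t=1}^T\Big(t\langle\nabla f(y_t),z_t-x^*\rangle+2\Lambda\|z_t-z_{t-1}\|^2\Big)+\frac{24\Lambda T}m+A_T(G+16\Lambda)\zeta.$$
The left inequality of (1), applied to $P$, reads
$$\frac{t\langle\nabla f(y_t),z_t\rangle}{36\Lambda}+\frac{\|z_t-z_{t-1}\|^2}{18}\le P(\omega_{t-1})-P(\omega_t).$$
So the sum over $t$ is at most $36\Lambda\big(P(0)-P(\omega_T)+\langle\omega_T,x^*\rangle\big)\le36\Lambda\Gamma$. Therefore
$$\mathbb Ef(x_T)-f^*\le\frac{72\Lambda\Gamma}{T^2}+\frac{48\Lambda}{mT}+(G+16\Lambda)\zeta,$$
and each term is at most $\eta R/3$. ∎

**Proof of Theorem 3.4.** A vector that passes the test satisfies (a') and (b'). Conversely, every $\varepsilon/2$-solution passes it.

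Let $J^*$ be the least integer with $2^{J^*}\ge6K$. Consider a round $J\ge J^*$, with successive outputs $\theta^0,\dots,\theta^J$ of **Local**. Here $R_0\ge D$, so $\psi^*_{R_0}(0)=\min\psi_\lambda$. Proposition 3.3 then gives $\mathbb E\operatorname{sl}_{R_0}(\theta^0)\le\eta_0$. By Propositions 3.1 and 3.3,
$$\mathbb E\operatorname{sl}_{R_J}(\theta^J)\le\sum_j\eta_j\le\varepsilon/16.$$
By Markov's inequality and part 2 of Proposition 3.1, the round succeeds with probability at least $3/4$, whatever happened earlier. Round $J^*+i$ is thus reached with probability at most $4^{-i}$.

In stage $j$ of any round $J$ we have $\kappa=O((j+1)^22^{J-j})$. Also $|S|\le jk$, so $\Gamma=O((j+1)\log2k)$. Summing over $j$, the round uses $O(2^J)$ rank-one steps and $O(\min\{2^J,\sqrt{2^J\log2k}\})$ gradients. Summing over rounds with the probabilities above, and using $2^{J^*}\le12K$, gives the stated bounds. Each rank-one step adds at most one coordinate. ∎

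**Proof of Theorem 3.5.** With probability at least $1-4^{-3}$, the algorithm stops by round $J^*+2$. Until then, it evaluates gradients only at matrices of trace norm at most $2R_0=O(K\varepsilon/L)$. Since $\|\nabla\phi(0)\|_{\sigma,\infty}\le\lambda+LD$, these gradients have spectral norm at most
$$B:=\lambda_0+2LR_0=O(\lambda+K\varepsilon).$$
It follows that $\|Y\|_{\sigma,\infty}=O(T^2RB/\Lambda)=O(\Gamma B/\eta_j)=\tilde O(K+\lambda/\varepsilon)$ in **Local**. Also $1/\zeta$ is polynomial in $K$ and $\lambda/\varepsilon$.

*Singular vectors.* Randomly started Lanczos iterations reach additive accuracy $\eta$ with probability $1-\delta$ after $O((1+\sqrt{B/\eta})\log(2k/\delta))$ products [17]. We allow the $i$-th call, counting the one for $\lambda_0$, a failure probability of $0.03/i^2$. These probabilities sum to less than $0.05$.

*Samples.* For symmetric $A$, $q$ Lanczos iterations approximate $F(A)w$ to within $2\|w\|_2$ times the best uniform error of polynomials of degree below $q$ on the spectral interval of $A$. On $[0,a]$, the function $e^{-x}$ has a $\delta$-approximation of degree $O((1+\sqrt a)\log(2/\delta))$. Both facts are in [24].

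So $O((1+\sqrt{\sigma_1})\log(2/\delta))$ products give $(u,v)$ with error at most $2\delta e^{\sigma_1/2}\|g\|_2$. As $\nu\ge e^{\sigma_1}g_1^2/2$, the relative error is at most $3\delta\|g\|_2/|g_1|$.

Any pair $(u,v)$ defines a point of $Q$ through (3). Its part $(Z,s)$ is a norm-one linear image of $ww^\top$, measured in trace norm, where $w$ is $(u,v,e^{-c/2})$ normalized. A relative error $r$ therefore moves it by at most $4r$. The bias is at most
$$\mathbb E\min\{2,\,12\delta\|g\|_2/|g_1|\}\le\sqrt{24\delta}\ \mathbb E\sqrt{\|g\|_2/|g_1|}=O(\sqrt\delta\,k^{1/4}).$$
This is at most $\zeta$ when $\delta$ is a small multiple of $\zeta^2/\sqrt k$.

Each of the $O(K)$ rank-one steps thus takes $\tilde O(\sqrt{K+\lambda/\varepsilon})$ products. The partial derivatives on the support take $O(K)$ products per gradient, or $\tilde O(K^{3/2})$ in total. ∎

## B Proofs of the lower bounds

Smaller matrices are embedded in $\mathbb R^{d\times k}$ by padding with zeros. In parts 2 and 3 we draw $\phi$ at random. We show that, with probability at least $1/2$, it is admissible and the output is not an $\varepsilon$-solution. Averaging then gives a single admissible $\phi$ on which the algorithm fails.

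**Proof of Theorem 4.1, part 1.** Let $q=\lfloor K/2\rfloor$ and $\phi(W)=\|LW-(\lambda+2\varepsilon)I_q\|_F^2/(2L)$. The minimizer of (2) is $(2\varepsilon/L)I_q$, so $\phi$ is admissible. If $\operatorname{rank}W<q$, then $W$ annihilates a unit vector supported on the first $q$ coordinates. Hence $\|\nabla\phi(W)\|_{\sigma,\infty}\ge\lambda+2\varepsilon$, violating (i'). ∎

Part 2 needs a smoothed maximum whose constants do not grow with the number of arguments.

**Lemma B.1.** *For every $T\ge1$ there is a convex function $\operatorname{smax}$ of $x=(x_0,\dots,x_T)$ with these properties.*

1. *Its gradient is a probability vector and is $9$-Lipschitz from $\ell_\infty$ to $\ell_1$.*
2. *$\max_i(x_i-2i)\le\operatorname{smax}(x)\le\max_ix_i+\log(T+1)$.*
3. *If every $j>t$ has some $i\le t$ with $x_j\le x_i+1$, then the value and gradient at $x$ equal those of a fixed function $\operatorname{smax}_t$ of $x_0,\dots,x_t$.*

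*Proof.* For a probability vector $p$, put
$$w_r=\frac{2^{-r}}{2-2^{-T}},\qquad q_l=\sum_{r=0}^Tw_rp_{l-r},$$
with indices modulo $T+1$. Then $q$ is a positive probability vector and $p_l=2q_l-q_{l-1}$. Let $E(p)=-\sum_lq_l\log q_l$, and define
$$\operatorname{smax}(x)=\max_p\Big\{\sum_ip_i(x_i-2i)+E(p)\Big\}.$$
Since $\|p-p'\|_1\le3\|q-q'\|_1$, Pinsker's inequality makes $-E$ strongly convex for $\ell_1$ with modulus $1/9$. This gives property 1. Property 2 follows from $0\le E\le\log(T+1)$.

Next, $\partial_iE=-1-\sum_rw_r\log q_{i+r}$ and $q_l\ge q_{l-1}/2$. Hence $\partial_jE\le\partial_iE+(j-i)\log2$ for $j>i$. If also $x_j\le x_i+1$, the $j$-th partial derivative of the maximand is strictly below the $i$-th, because $1<2-\log2$. So $p_j=0$ at the maximum. Property 3 follows, with $\operatorname{smax}_t$ the maximum over vectors supported on $\{0,\dots,t\}$. ∎

**Proof of Theorem 4.1, part 2.** Put
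$$K'=\frac{K}{4\cdot10^5},\quad a=\lfloor\log_4k\rfloor,\quad s=\min\{\lfloor a/4\rfloor,\lfloor K'\rfloor\},\quad m=\lfloor\sqrt{K'/s}\rfloor,\quad T=sm,\quad M=T+1.$$
Then $Tm\le K'$ and $T\ge\frac12\sqrt{sK'}=\Omega(\min\{K,\sqrt{K\log k}\})$. Let $N_0=(k/4)^{3/4}$. Since $T^2\le\sqrt k\log k$, for large $K_0$ we have $N_0\ge16m$ and $N_0/M^2\ge k^{1/5}$. We show that $T-1$ evaluations do not suffice.

*Hidden directions.* A GOE matrix on a space of dimension $N$ is $(G+G^\top)/\sqrt{2N}$, with $G$ standard Gaussian. Its inner product with a fixed $V$ is centered Gaussian with variance at most $2\|V\|_F^2/N$. With probability $1-e^{-\Omega(N)}$, its norm is at most $3$ and at least $N/4$ of its eigenvalues exceed $1/2$. This follows from the semicircle law on $[-2,2]$, convergence of the norm to $2$, and Gaussian concentration of each eigenvalue [3].

Fix $E_0\subseteq\mathbb R^k$ of dimension $4^a$. For $\ell=0,\dots,s-1$, draw independent GOE matrices $A_{\ell m+1},\dots,A_{\ell m+m}$ on $E_\ell$. Their sum divided by $\sqrt m$ is a GOE matrix $S_\ell$ on $E_\ell$. Let $E_{\ell+1}\subset E_\ell$ be spanned by the top quarter of its eigenvectors. All these spaces have dimension at least $N_0$.

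Let $\Pi$ be the projector onto $E_s$ divided by its trace, so that $\|\Pi\|_F^2\le1/N_0$. With probability tending to one as $K_0\to\infty$,
$$\|A_j\|_{\sigma,\infty}\le3\quad\text{and}\quad\langle A_j,\Pi\rangle\ge\frac1{4\sqrt m}\qquad\text{for all }j. \tag{5}$$
Indeed, the GOE estimates give the first bound, and give $\langle S_\ell,\Pi\rangle\ge1/2$ because $E_s\subseteq E_{\ell+1}$. The later levels, and $\Pi$, depend on level $\ell$ only through $S_\ell$. So for $j$ in level $\ell$, conditionally on $S_0,\dots,S_{s-1}$, the variable $\langle A_j-S_\ell/\sqrt m,\Pi\rangle$ is centered Gaussian with variance at most $2/N_0^2$. A union bound gives the second inequality.

*The loss.* Let $\chi(V)=\sqrt{1+(\|V\|_F-6M)_+^2}-1$. It is convex, $1$-Lipschitz and $1$-smooth for $\|\cdot\|_F$. Define
$$x_0(V)=\chi(V)-6M,\qquad x_j(V)=-\langle A_j,V\rangle,\qquad F(V)=\operatorname{smax}(x(V))+6M.$$
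By Lemma B.1, $F$ is convex and non-negative. Under (5) it is smooth for the trace norm with constant $3\cdot9\cdot3+1=82$. At $V^\circ=24M\sqrt m\,\Pi$ every $x_j$, including $x_0$, is at most $-6M$. Thus $F(V^\circ)\le M$.

Let $r=D/2$, $\delta=r/(24M\sqrt m)$ and $\phi_0(W)=(\varepsilon r/M)F(W/\delta)$. Then $\phi_0(r\Pi)\le\varepsilon r$. The smoothness constant of $\phi_0$ is at most $82\cdot24^2\,\varepsilon Mm/r\le L/2$.

Choose a non-negative, convex, $L/2$-smooth $h:\mathbb R\to\mathbb R$ with slope $-(\lambda-\varepsilon)$ on $(-\infty,r]$. Set $\phi(W)=\phi_0(W)+h(\operatorname{tr}W)$. For every $W$,
$$\phi(W)+(\lambda-\varepsilon)\|W\|_{\sigma,1}\ge h(0)+\phi_0(W),\qquad\text{while}\qquad\phi_\lambda(r\Pi)\le h(0)+2\varepsilon r. \tag{6}$$
So every minimizer of (2) has trace norm at most $2r=D$, and $\phi$ is admissible under (5).

If $W$ is an $\varepsilon$-solution, convexity together with (i') and (ii') gives
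$$\phi(r\Pi)\ge\phi(W)-(\lambda+\varepsilon)r+(\lambda-\varepsilon)\|W\|_{\sigma,1}.$$
By (6), $\phi_0(W)\le3\varepsilon r$. Thus every $\varepsilon$-solution satisfies $F(W/\delta)\le3M$.

*The queries.* Count the output as the $T$-th query. Run the algorithm against a modified oracle that answers the $t$-th query using $\operatorname{smax}_t$ in place of $\operatorname{smax}$. If the algorithm is undefined on these answers, let it query $0$. The $t$-th query $\delta V_t$ then depends only on $A_1,\dots,A_{t-1}$ and the internal randomness.

For $j\ge t$, condition on that randomness and on $A_1,\dots,A_{j-1}$. The Gaussian tail bound shows that
$$|\langle A_j,V_t\rangle|\le\|V_t\|_F/(52M)\qquad\text{for all }1\le t\le j\le T, \tag{7}$$
except with probability at most $2T^2\exp(-N_0/(104M)^2)$, which tends to zero.

Assume (7), and evaluate $x$ at $V_t$.

- If $\|V_t\|_F\le26M$, then $|x_j|\le1/2$ for all $j\ge t$.
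- Otherwise $x_0\ge\|V_t\|_F-13M\ge\|V_t\|_F/2\ge x_j$ for all $j\ge t$.

In both cases property 3 of Lemma B.1 applies, so the modified answers are the true ones. By induction, the $\delta V_t$ are the true queries. In both cases property 2 gives $F(V_t)\ge4M$. Under (5) and (7), the output is therefore not an $\varepsilon$-solution. ∎

Part 3 rests on the following bound for adaptive queries.

**Lemma B.2.** *Let $X$ be an $N\times p$ standard Gaussian matrix with $p=N-q$. Let $A=XX^\top$, and let $U$ be an orthonormal basis of $\ker A$. Suppose orthonormal vectors $V=(v_1,\dots,v_t)$, with $t\le p-2$, are chosen one at a time, each after seeing the earlier products $Av_i$. Then*
$$\mathbb E\|V^\top U\|_F^2\le\frac{tq}{p-t-1}.$$

*Proof.* Take $v_1$ as the first basis vector. The pivot $v_1^\top Av_1$ is $\chi^2_p$. The Schur complement is the Gram matrix of the other rows of $X$, projected orthogonally to the first row. It is therefore Wishart with parameters $(N-1,p-1)$ and independent of $Av_1$. A later product with $A$ is a product with this complement plus a known vector.

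By induction, as in [4], the pivots of $V^\top AV$ are $\chi^2_p,\dots,\chi^2_{p-t+1}$. The final complement $\tilde A$ is Wishart with parameters $(N-t,p-t)$.

Write $\operatorname{pdet}$ for the product of the nonzero eigenvalues. Let $\tilde U$ be an orthonormal basis of $\ker\tilde A$, a $q$-dimensional subspace of $V^\perp$. We compute $\det[X,\tilde U]^2$ in two ways. Block triangularization along $V$ gives $\det(V^\top AV)\operatorname{pdet}\tilde A$. Projecting $\tilde U$ off the range of $X$ gives $\operatorname{pdet}(A)\det(U^\top\tilde U)^2$. Since $\tilde U\tilde U^\top\preceq I-VV^\top$,
$$\frac{\det(V^\top AV)\operatorname{pdet}\tilde A}{\operatorname{pdet}A}\le\det(I-U^\top VV^\top U)\le e^{-\|V^\top U\|_F^2}.$$
By Gram–Schmidt, $\operatorname{pdet}A$ is distributed as $\prod_{i=0}^{p-1}\chi^2_{N-i}$, and $\operatorname{pdet}\tilde A$ as $\prod_{i=t}^{p-1}\chi^2_{N-i}$. Taking expected logarithms,
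$$\mathbb E\|V^\top U\|_F^2\le\sum_{i=0}^{t-1}\big(\mathbb E\log\chi^2_{N-i}-\mathbb E\log\chi^2_{p-i}\big).$$
The $i$-th term equals $\mathbb E\log(1+\chi_q^2/\chi^2_{p-i})$ with independent variables. It is at most $q/(p-i-2)$. ∎

**Proof of Theorem 4.1, part 3.** Let $q=\lfloor K/3\rfloor$ and $N=\min\{k,\lfloor q\sqrt{\lambda/\varepsilon}/200\rfloor\}$. For large $K_0$ we have $N\ge3200q$. With $X,A,U$ as in Lemma B.2, put
$$B=(\lambda+3\varepsilon)I_N-\frac{\lambda}{9N}A,\qquad\phi(W)=\frac{\|LW-B\|_F^2}{2L}.$$
Since $\nabla\phi(W)=LW-B$, every product can be simulated by one product with $A$.

We have $\|X\|_{\sigma,\infty}\le3\sqrt N$ with probability at least $1-e^{-N/2}$. Also $\mathbb E\|X^\dagger\|_{\sigma,\infty}\le e\sqrt N/q$ [13, Prop. 10.2]. So, with probability at least $0.89$, the nonzero eigenvalues of $\lambda A/(9N)$ lie between $\lambda q^2/(900e^2N^2)\ge4\varepsilon$ and $\lambda$. On this event,
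$$\|B-4\varepsilon UU^\top\|_{\sigma,\infty}\le\lambda-\varepsilon.$$
The minimizer of (2) is then $(3\varepsilon/L)UU^\top$, and $\phi$ is admissible.

On the same event, let $W$ be an $\varepsilon$-solution. Let $C$ be the symmetric part of the leading $N\times N$ block of $LW$. Condition (ii') gives
$$L\|W\|_F^2\le\langle B,W\rangle-(\lambda-\varepsilon)\|W\|_{\sigma,1}\le4\varepsilon\sqrt q\,\|W\|_F,$$
so $\|C\|_F\le4\varepsilon\sqrt q$. Condition (i') gives $u^\top Cu\ge2\varepsilon$ for every unit $u\in\ker A$.

Let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue above $\varepsilon$. Then $\operatorname{rank}\Pi\le16q$ and $C\preceq\varepsilon I+C\Pi$. Hence
$$2q\varepsilon\le\langle C,UU^\top\rangle\le q\varepsilon+4\varepsilon\sqrt q\,\|\Pi U\|_F,$$
that is, $\|\Pi U\|_F^2\ge q/16$.

Now take an algorithm that makes at most $N/200$ products. Append queries along the top $16q$ eigenvectors of the matrix $C$ formed from its output. Orthonormalize the queries and pad them to $t=\lfloor N/100\rfloor$. Success on the event above forces $\|V^\top U\|_F^2\ge q/16$. By Lemma B.2 and Markov's inequality, this has probability at most $16t/(N-q-t-1)<0.17$. So, with probability at least $0.72$, the loss is admissible and the output is not an $\varepsilon$-solution. ∎
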